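\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{df}{Definition}
\newtheorem{tw}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{sps}[df]{Observation}
\newtheorem{wn}[df]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{Worst-case hardness of approaching capacity\\
for lattice constraints with a neutral symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If translation invariant nearest neighbour constraints on $\mathbb{Z}^2$
have a neutral symbol, allowed next to everything, then cutting the lattice
into squares gets within $\epsilon$ of the capacity in time
$2^{O(1/\epsilon)}$. For models like Hard Square, time polynomial in
$1/\epsilon$ is enough. We show that this cannot be expected in general.
Unless 2-NEXPTIME $=$ 2-EXPTIME, there is a fixed model with a neutral
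symbol, on a very large alphabet, whose capacity cannot be approximated even
in quasi-polynomial time. Under a stronger hypothesis of exponential-time
type, time $2^{\epsilon^{-c}}$ is not enough for some $c>0$. Under the
randomized version of that hypothesis, polynomial time coding on $n\times n$
squares loses at least $(\lg n)^{-C}$ bits/node for infinitely many $n$. The
underlying reduction is unconditional. It uses a self-simulating tiling
which keeps its data in secret-shared form, and an exact renormalization of
the number of valuations.
\end{abstract}

\section{Introduction}
Take a finite alphabet and forbid some pairs of symbols on neighbouring
nodes of $\mathbb{Z}^2$. The number of allowed valuations of an $n\times n$
square grows like $2^{Hn^2}$, where $H$ is the \emph{capacity} of the model.
Suppose that one symbol is \emph{neutral}: it occurs in no forbidden pair,
like 0 in the Hard Square model. Then we can separate small squares by
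neutral lines and encode in each of them independently. Losing only
$\epsilon$ bits/node costs time $2^{O(1/\epsilon)}$ this way.

Duda \cite{duda} proposed to do much better with statistical algorithms,
which valuate node after node using tabulated probabilities. He reported a
loss of $10^{-10}$ for Hard Square, and expected that the capacity of
general models can be approached in practice too. His argument rests on an
unproved assumption, that the influence of a distant boundary vanishes. With
a neutral symbol and exponential strong spatial mixing, $H$ is now known to
be computable in time polynomial in $1/\epsilon$ \cite{gk,pav,mp,bri}.
Without mixing, the general methods for counting \cite{hp} and for encoding
\cite{ter} remain exponential. We ask whether they have to be.\\

\textbf{Results.} Let $\LL$ be any set of integers for which $i\in\LL$ can
be verified nondeterministically in time $2^{O(i)}$. We construct two models
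with neutral symbols such that $O(m)$ digits of their capacities give
$\LL\cap[1,m]$ in time $2^{m^{O(1)}}$ (Theorem \ref{main}). This has the
following consequences for a fixed model (Corollary \ref{cor}).
\begin{itemize}
\item Unless 2-NEXPTIME $=$ 2-EXPTIME, its capacity cannot be found to
accuracy $\epsilon$ in time $2^{(\lg 1/\epsilon)^{O(1)}}$.
\item If some such $\LL$ needs doubly exponential time, the capacity cannot
be found in time $O(2^{\epsilon^{-c}})$, for some $c>0$. So cutting into
squares is optimal up to the power of $\epsilon$.
\item If these hypotheses hold for randomized algorithms, polynomial time
coding cannot have loss $O(n^{-\delta})$, respectively $O((\lg n)^{-C})$ for
some $C$. This remains so if the coder is told the rate in advance.
\end{itemize}
Some hypothesis is needed, since P $=$ NP would make all these capacities
easy. Our models are designed to have long range order, so they do not
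contradict statements made under Duda's assumption.\\

Without a neutral symbol much is known. Capacities can be uncomputable,
although under strong irreducibility they are computable \cite{hm}, and many
numbers are realized under weaker gluing conditions in dimension at least
three \cite{ps}. Closest to our result is the hardness of the ground state
energy density of a fixed Hamiltonian, due to Watson and Cubitt \cite{wc}
and to Aharonov and Irani \cite{ai}. From them we take the idea of writing
answers into the digits of one number. Those constructions need large
faultless areas. Here neutral symbols appear with positive density, like
defects at positive temperature. We know of no earlier superpolynomial lower
bound, even a conditional one, for a fixed model of this kind.

There are two obstacles. The first is that neutral symbols damage a
computation. The known remedy is self-simulation with redundancy, due to
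G\'acs \cite{gacs} and, for tilings, to Durand, Romashchenko and Shen
\cite{drs}. But their noise comes from outside, while we count valuations.
This gives the second obstacle: the number of ways to insert a defect
depends on the data around it. A tiny preference per node, multiplied by the
area, eventually pays for any boundary and overturns the computation.

We remove this preference by hiding the data from the defects, using private
circuits in the manner of Ishai, Sahai and Wagner \cite{isw}. A small group
of defects then contributes a factor which does not depend on the data at
all. Repetition and parity are combined in a similar way in Shor's quantum
code \cite{shor}.\\

The \textbf{second section} fixes the definitions and hypotheses. The
\textbf{third section} constructs tile sets, each simulating the next one in
hidden form. The \textbf{fourth section} describes valuations with defects
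at any scale. The \textbf{fifth section} passes exactly from one scale to
the next and gives a series for the capacity. In the \textbf{sixth section}
we read $\LL$ from this series.

\section{Models and the cost of encoding}
\subsection{Basic definitions}
\begin{df}
A \emph{model} is a finite alphabet with lists of allowed horizontal and
vertical pairs. A symbol $*$ is \emph{neutral} if all pairs containing it
are allowed. $N(n)$ and $N^\circ(n)$ are the numbers of allowed valuations
of the $n\times n$ square and torus. The \emph{capacity} is
$H=\lim \lg N(n)/n^2$.
\end{df}
\begin{sps}\label{blocks}
For a model with a neutral symbol
$$Hn^2\le\lg N(n)\le H(n+1)^2,\qquad N(n-1)\le N^\circ(n)\le N(n).$$
\end{sps}
Indeed, cutting gives $N(jn)\le N(n)^{j^2}$ and $N^\circ(n)\le N(n)$.
Inserting neutral lines gives $N(j(n+1))\ge N(n)^{j^2}$ and
$N^\circ(n)\ge N(n-1)$.

A transfer matrix counts and enumerates these valuations in time $2^{O(n)}$.
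So $H$ can be found to accuracy $\epsilon$ in time $2^{O(1/\epsilon)}$.

\begin{df}
A \emph{coding scheme} is a pair of algorithms working in time $n^{O(1)}$.
The first maps strings of $k(n)$ bits to allowed valuations of the
$n\times n$ square, and the second inverts it. Both receive $k(n)$ and
$O(\lg n)$ further bits of advice depending on $n$. The \emph{loss} is
$H-k(n)/n^2$.
\end{df}
Squares of side $\lfloor\lg n\rfloor$ give a scheme with loss $O(1/\lg n)$.

\subsection{Hypotheses}
\begin{df}
A set $\LL$ of positive integers is \emph{verifiable} if there is an integer
$b$ such that $i\in\LL$ exactly when $i$ has a \emph{witness}: a string of
$2^{bi}$ bits accepted by a fixed machine in time $2^{O(i)}$.
\end{df}
The following hypotheses are used only in Corollary \ref{cor}. Each can be
read for deterministic or for bounded-error randomized algorithms.
\begin{description}
\item[(W)] Some verifiable set cannot be decided in time $2^{i^{O(1)}}$.
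\item[(S)] For some $c>0$, some verifiable set cannot be decided in time
$O(2^{2^{ci}})$.
\end{description}
Deterministic (W) follows from 2-NEXPTIME $\neq$ 2-EXPTIME. If a language is
accepted in nondeterministic time $2^{2^{|x|^d}}$, replace each word $x$ by
the integer with binary expansion $1x10^{|x|^d}$. The resulting set is
verifiable, and deciding it in time $2^{i^{O(1)}}$ puts the language in
2-EXPTIME. Hypothesis (S) says that trying all witnesses is, up to the
constant $c$, sometimes unavoidable.

\section{Tiles which hide their data}
Let $t$ be a large power of 2. Put
$$t'=t\cdot2^{\lceil(\lg t)/1000\rceil},\qquad M=t^6,\qquad Q=t^8,$$
so $t^{1.001}\le t'\le 2t^{1.001}$. Fix a family of nonempty sets $W_t$ of
binary strings of length $2^{\lfloor(\lg t)/20\rfloor}$, with membership
decidable by one machine in time $O(t^{1/10})$. We will choose this family
in Section 6.

We construct tile sets $\T_t$, that is, models without a neutral symbol.
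Each has one \emph{blank} tile, allowed only next to itself. The other tiles
form $Q\times Q$ \emph{blocks}, which behave like tiles of $\T_{t'}$.

\subsection{Logical bits of a block}
Suppose for the moment that tiles of $\T_{t'}$ have unique codes of a fixed
length $O(\lg t)$, and that a machine $\mathcal{M}$ recognizes the codes and
the allowed pairs in time $(\lg t)^{O(1)}$.

A block owns the following \emph{logical bits}: a code, called its
\emph{label}, a string, one spare bit, and the working bits of a circuit.
The circuit checks that
\begin{itemize}
\item the label is a tile of $\T_{t'}$, allowed next to the labels of the
right and upper blocks,
\item the string belongs to $W_t$,
\item the spare bit is 0 if the label is blank.
\end{itemize}
As the circuit take the Cook--Levin tableau of
$2^{\lfloor(\lg t)/3\rfloor}$ steps, built of NAND gates and constants, with
output required to be 1. For large $t$ we get at most $t$ bits and at most
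$t$ equations over $\mathbb{F}_2$ of the form
\begin{equation}\label{gate}
\alpha\,x_ax_b+x_c=\eta,\qquad \alpha,\eta\in\{0,1\}.
\end{equation}
The working bits are determined by the others. An equation can be computed
from its number and the program of $\mathcal{M}$ in time $(\lg t)^{O(1)}$.

\subsection{Masking}
Let $p=128t$. Replace every logical bit by $p$ \emph{shares},
$x=x^1+\dots+x^p$. We check (\ref{gate}) using Chaum's private summation
\cite{chaum}. For each equation introduce $p^2$ \emph{parties} $v=(i,j)$,
and put
$$y_v=\alpha\,x_a^ix_b^j+[i=j]\,x_c^i+[i=j=1]\,\eta .$$
Then (\ref{gate}) says that $\sum_v y_v=0$. For every pair of different
parties add a variable $r_{vv'}=r_{v'v}$, and require
\begin{equation}\label{flow}
\sum_{v'\ne v}r_{vv'}=y_v\qquad\text{for every }v.
\end{equation}
To check (\ref{flow}), add variables for the running sums
$y_v,\ y_v+r_{vv_1},\ y_v+r_{vv_1}+r_{vv_2},\dots$, and require the last one
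to be 0. Shares, variables $r$ and running sums are the \emph{masked
variables}. Every constraint now involves at most four of them. A block has
$O(t^5)$ masked variables and constraints.

Adding all equations (\ref{flow}) gives $\sum_v y_v=0$. Conversely, if this
holds, the variables $r$ of pairs avoiding the party $(1,1)$ can be chosen
freely and determine the rest.

The \emph{pad} of a block consists of its string from $W_t$, its spare bit,
the first $p-1$ shares of each of its logical bits, and these free variables
$r$. Let $\pi_t\le M$ be the number of bits of the last two kinds. The
number of pads is
\begin{equation}\label{xi}
\Xi_t=2^{\pi_t+1}\,\#W_t\ \text{ for a non-blank label},\qquad
\Xi_t/2\ \text{ for the blank one}.
\end{equation}
The masked variables of a block are determined by the labels and pads of
this block and of its right and upper neighbours.

\begin{lem}\label{private}
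Fix compatible labels and choose the pads uniformly and independently. The
joint distribution of any $36t$ masked variables, of any blocks, does notdepend on the labels.
\end{lem}
\begin{proof}
Condition on all logical bits. A masked variable is either a share with one
index $i$, or a function of $y_v$ and $(r_{vv'})_{v'}$ for one party
$v=(i,j)$. Let $I$ collect the indices of the chosen variables. Since
$\#I\le72t<p$, all shares with indices in $I$ are independent uniform bits.
They determine $y_v$ for $v\in I^2$, in every equation.

Given all shares, the variables $r$ of different equations are independent
and uniform on the solutions of (\ref{flow}). Fix the variables of pairs
meeting $I^2$ so that (\ref{flow}) holds on $I^2$. The remaining parties are
left with a system of the same form, whose right sides add up to
$\sum_vy_v=0$. Its number of solutions is always the same. So the fixed
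variables are uniform subject to (\ref{flow}) on $I^2$, and their
distribution depends only on the shares with indices in $I$.
\end{proof}

\subsection{Layout and self-reference}
Number the masked variables of a block, and separately its constraints, by
integers below $M$. Do it so that a constraint can be recovered from its
number in time $(\lg t)^{O(1)}$. Unused variables will be zero and unused
constraints trivial.

Divide the block into $M\times M$ \emph{plates}, each of $t^2\times t^2$
tiles. The plate in column $i$ and row $j$ carries nine bits.
\begin{itemize}
\item Three are constant along the row within the block: $h_0,h_1,h_2$. They
stand for variable $j$ of this block, of the right one and of the upper one.
If $j$ is unused we require $h_0=0$.
\item Two are constant along the column: $v_0,v_2$. They stand for variable
$i$ of this block and of the upper one. On the diagonal we require $h_0=v_0$
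and $h_2=v_2$. Across the right border $h_1$ must equal the neighbour's
$h_0$. Across the top border $v_2$ must equal the neighbour's $v_0$.
\item Four more are constant along the column. They must satisfy constraint
$i$. Each must equal the appropriate $h_0,h_1$ or $h_2$ in the row of the
corresponding argument of this constraint.
\end{itemize}
A non-blank tile of $\T_t$ is a position in $(\mathbb{Z}/Q)^2$ with nine
bits obeying the rules internal to its plate. Neighbouring tiles must have
consecutive positions. Their bits must be equal inside a plate, and must
obey the above rules between plates.

Given the program of $\mathcal{M}$, these conditions can be checked in time
$(\lg t)^{O(1)}$ without running $\mathcal{M}$. By Kleene's recursion
theorem we can take as $\mathcal{M}$ the machine which writes out its own
program and then makes this check. This is the fixed point method of
\cite{drs}. It justifies the supposition of Section 3.1 for all large $t$.
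The construction gives:

\begin{sps}\label{rw}
\emph{(Reading.)} If a block and its right and upper neighbours are
correctly tiled, the block has a label in $\T_{t'}$ and a pad. Adjacent
blocks of this kind have compatible labels.

\emph{(Writing.)} The tiles of a block are a fixed function of the labels
and pads of the blocks at most two steps away. For any compatible labels and
any pads, this function gives a correct tiling without blanks, from which
the same labels and pads are read.
\end{sps}

\section{Pictures and contours}
Take a large $t_0$ and put
$$t_{k+1}=t_k',\qquad Q_k=t_k^8,\qquad L_0=1,\qquad L_{k+1}=Q_kL_k .$$
Then $L_k\le t_k^{8000}$. For $K\ge1$ we work on the torus $\Lambda$ of side
$n=n_K=Q_{K-1}L_K$.

Distances are in the maximum norm, and $X^{+r}$ is the $r$-neighbourhood of
$X$. Connectedness refers to horizontal and vertical steps. A \emph{grid of
level $k$} is one of the $L_k^2$ translates of the division of $\Lambda$
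into $L_k\times L_k$ squares. Let $\nu_k(X)$ be the least number of
$L_k\times L_k$ squares, in arbitrary positions, covering $X$.

In Sections 4 and 5, $C$ and $c$ are positive absolute constants which may
change from line to line, and $t_0$ is large compared with them.

\begin{df}
A \emph{picture of level $k$} gives each node of its domain either $*$, or a
grid of level $k$ and a tile of $\T_{t_k}$. In the second case the square of
this grid containing the node is its \emph{cell}. Two neighbours without $*$
must have the same grid. Their tiles must be equal if they lie in one cell,
and form an allowed pair otherwise. The weight of a picture $u$ is
$$\omega(u)=2^{-\#\{\text{nodes with the blank tile}\}/L_k^2}.$$
\end{df}
So a picture is a magnified tiling with holes. Translations act on pictures,
moving the grids as well.

\begin{df}
A \emph{contour} $\gamma$ consists of a nonempty connected \emph{support}
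$X_\gamma$, a \emph{core} contained in it, and a picture on the core. All
four neighbours of every $*$ must lie in the core. A picture \emph{fits} a
family of contours if it agrees with them on their cores and has no other
$*$. For real weights $w$ on contours of level $k$ put
$$Z_k(w)=\sum_{\Gamma}\ \prod_{\gamma\in\Gamma}w(\gamma)
\sum_{u\text{ on }\Lambda\text{ fitting }\Gamma}\omega(u),$$
where $\Gamma$ runs over families with disjoint supports. The weights are
\emph{small} if they are translation invariant and
\begin{equation}\label{small}
\sum_{\gamma:\,0\in X_\gamma}|w(\gamma)|\,e^{B_k\nu_k(X_\gamma)}\le e^{-A_k},
\qquad A_k=t_k^{16.1},\quad B_k=t_k^{15.5}.
\end{equation}
\end{df}

\begin{lem}\label{corners}
On an $L_k\times L_k$ square at most $t_k^C$ pictures fit a given family of
contours.
\end{lem}
\begin{proof}
A node has at most $t_k^C$ possible values, so it is enough to show that the
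four corners determine the picture. From a node $x$ outside the cores walk
to a corner, stopping earlier if a core is reached. The last node does not
carry $*$, so it tells us the grid of $x$. The cell of $x$ meets our square
in a rectangle containing a corner. The same kind of walk inside this
rectangle tells us the tile of $x$.
\end{proof}

\section{Renormalization}
\begin{tw}\label{step}
Let $k<K$ and let $w$ be small weights of level $k$. There are small weights
$w'$ of level $k+1$ and a number $F$ with $|F|\le2^{-t_k}$ such that
$$Z_k(w)=\left(\Xi_{t_k}e^{F}\right)^{n^2/L_{k+1}^2}\,Z_{k+1}(w').$$
Moreover, $F$ and the weights $w'$ of contours whose support lies in a
square of side $n/2$ are obtained by rules independent of $K$. For $F$ the
rule uses only contours of diameter at most $t_kL_{k+1}$. For $w'(\gamma')$
it uses only $F$ and contours inside $X_{\gamma'}$.
\end{tw}
The proof takes Sections 5.1--5.5. Its outline, regrouping and then
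extracting a constant, is that of polymer renormalization \cite{by}. We drop
the index $k$ and mark level $k+1$ with a prime. Note that $L'=QL$ divides
$n$, and $n\ge QL'$.

On a connected set without $*$ and blanks, the positions written in the
tiles determine one grid of level $k+1$. Its squares are the (magnified)
blocks. They are divided into plates of side $t^2L$.

\subsection{Groups of defects}
For a term $(\Gamma,u)$ of $Z_k(w)$, take the union of all supports and all
blank nodes. Link two of its nodes if their $20L'$-neighbourhoods intersect.
A class $G$ of the generated equivalence relation, together with the
contours lying in it, is a \emph{group}. Its \emph{halo} $X=G^{+20L'}$ is
connected, and different groups have disjoint halos. Conversely, groups with
disjoint halos are exactly the groups of their union.

A \emph{realization} of a group is a picture on $X$ which fits its contours,
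and whose blank nodes together with their supports form exactly $G$. Put
$$\sigma=\sum_{\gamma\text{ in }G}\nu(X_\gamma).$$
The group is \emph{light} if $\sigma\le t$ and $X\neq\Lambda$. Otherwise it
is \emph{heavy}.

\subsection{Light groups do not see the data}
\begin{lem}\label{repair}
Let $S$ be the union of the supports in a light group. For every realization
$u$ there is exactly one picture $\hat u$ on $X$, without $*$ and blanks,
equal to $u$ outside $S^{+2tL}$. Call it the \emph{repair} of $u$. Given the
grid of blocks, the number
$$\rho(\hat u)=\sum_{\text{realizations }u\text{ with repair }\hat u}\omega(u)$$
depends only on the bits of $\hat u$ in at most $4t$ fixed plates, all
within distance $L'$ of $G$.
\end{lem}
\begin{proof}
Cover $S$ with at most $t$ squares of side $L$, each meeting $S$. As long as
two of them are at distance at most 2, replace them by their bounding
rectangle. We end with at most $t$ rectangles, at mutual distances above 2.
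Their widths add up to at most $2tL$, and so do their heights. Hence they
lie in $S^{+2tL}$. A path meeting a rectangle can be led around it along the
surrounding ring of nodes. So removing the rectangles leaves both $\Lambda$
and $X$ connected.

There is no $*$ outside the rectangles. Suppose there were a blank node
there. It belongs to $G$, so its neighbours lie in $X$, and those outside
the rectangles are blank too. Continuing, we would get $X=\Lambda$. Thus $u$
has neither $*$ nor blanks outside the rectangles, and defines one grid of
blocks there.

No rectangle with its ring reaches two opposite sides of a plate. So a plate
meeting the rectangles stays connected after their removal, and its nine
bits are constant on what remains. Its common side with an adjacent plate
has length $t^2L$, so some edge across this side avoids the rectangles. The
rules between these plates therefore hold. Filling the rectangles according
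to the grid and these bits gives $\hat u$. The repair is unique, because
$S^{+2tL}$ has at most $25t^3L^2$ nodes, fewer than a plate.

We have seen that $u=\hat u$ outside the rectangles. So $\rho(\hat u)$ is a
sum over fillings of the rectangles, and depends only on $\hat u$ on the
rings. Each ring meets at most four plates.
\end{proof}

Let $\lambda$ be a light group together with a grid of blocks, and let
$X_\lambda$ be its halo. Write $\hat u$ on this grid from any compatible
labels and from uniformly random pads. Put
$$\kappa(\lambda)=\mathbb{E}\,\rho(\hat u)\prod_{\gamma\text{ in }G}w(\gamma).$$
The $4t$ plates carry at most $36t$ masked variables. By Lemma
\ref{private}, \textbf{$\kappa(\lambda)$ does not depend on the labels}. The
expectation involves only pads of blocks within distance $4L'$ of $G$.

\subsection{Heavy groups become contours}
Repair all light groups of a term $(\Gamma,u)$, getting a picture $\hat u$
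on $\Lambda$. Let $D$ be the union of the heavy groups. Call a block of
$\hat u$ \emph{sound} if its distance from $D$ exceeds $3L'$, and
\emph{free} if it exceeds $12L'$. Sound blocks are disjoint and cover
$\Lambda\setminus D^{+4L'}$. By Observation \ref{rw} they have labels and
pads.

The \emph{record} $R$ of a heavy group consists of the group, the picture
$\hat u$ on $G^{+7L'}$, and the sound blocks within distance $12L'$ of $G$,
with their labels and pads. Let $Y$ be the union of these blocks and
$G^{+4L'}$. We admit every record which comes from some realization of its
group.

A record defines a contour of level $k+1$ with support $X$ and core $Y$. It
shows the grid and the label on each recorded block, and $*$ on the rest of
$Y$.

\begin{lem}\label{decode}
Fix a family $\RR$ of records with disjoint halos. The repaired pictures
$\hat u$ with these records correspond bijectively to the following data: a
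picture $u'$ of level $k+1$ on $\Lambda$ fitting $\RR$, and a pad for every
cell of $u'$ outside the sets $Y$. These cells partition the complement of
the sets $Y$.
\end{lem}
\begin{proof}
From $\hat u$ we get the data by reading the sound blocks. The cells in
question are the free blocks.

Conversely, take such data. At a node of $X\setminus Y$, the grid of $u'$ is
the grid of blocks of any realization giving the record. To see this, walk
from the node towards the nearest point of $G$ until a recorded block is
reached. It follows that the cells of $u'$ outside the sets $Y$ are whole
squares, farther than $12L'$ from $D$.

Define $\hat u$ by the records on $D^{+7L'}$, and by writing (Observation
\ref{rw}) on all cells farther than $5L'$ from $D$. Where both definitions
apply, writing uses only blocks within $9L'$ of one group. These are
recorded, so the definitions agree, as they do in a realization. Every edge
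lies in one of the two regions, so $\hat u$ is a picture. It has no new $*$
or blanks, and reading returns the given data. Any picture with these data
obeys both definitions, which gives uniqueness.
\end{proof}

We can now sum over the pads of the free blocks. There are
$(n^2-\sum\#Y)/L'^2$ such blocks, and their pads are counted by (\ref{xi}).
Different light groups depend on disjoint sets of free blocks. So the
average of the product of their factors $\rho$ is the product of the
averages.

Suppose that $R$ has $z$ blank nodes in $G$, and $z'$ recorded blocks with
the blank label. Put
$$\tilde w(R)=2^{-z/L^2}\cdot2^{z'}\,\Xi^{-\#Y/L'^2}
\prod_{\gamma\text{ in }G}w(\gamma).$$
Here $2^{z'}\Xi^{-\#Y/L'^2}\le1$, since $\Xi\ge2$. We have obtained
\begin{equation}\label{middle}
Z_k(w)=\Xi^{n^2/L'^2}\sum_{\RR}\ \prod_{R\in\RR}\tilde w(R)
\sum_{u'\text{ fitting }\RR}\omega(u')\,\Theta(\RR,u').
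\end{equation}
To define $\Theta$, call $\lambda$ \emph{available} if $X_\lambda$ avoids
the halos of $\RR$ and its grid is that of $u'$ on $X_\lambda$. Then
$\Theta$ is the sum of $\prod\kappa(\lambda)$ over families of available
$\lambda$ with disjoint halos.

\subsection{Estimates of the weights}
Fix one grid of level $k+1$, for counting only. The \emph{footprint} of a
set is the family of squares of this grid which meet it. A connected set
containing 0 has at most $C^N$ possible footprints of $N$ squares, and then
$\nu'\le N$.

\begin{lem}\label{est}
With $\beta=Q^2/8$,
$$\sum_{\lambda:\,0\in X_\lambda}|\kappa(\lambda)|e^{\beta\nu'(X_\lambda)}
\le e^{-\beta},\qquad
\sum_{R:\,0\in X_R}|\tilde w(R)|e^{\beta\nu'(X_R)}\le e^{-Bt/3}.$$
\end{lem}
\begin{proof}
Fix the footprint of the halo, with $N$ squares, and the contours of the
group. A realization restricted to $G^{+14L'}$ determines the record of a
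heavy group. For a light group it determines the grid of blocks, and it
distinguishes realizations with the same repair. In both cases it is
therefore enough to add the weights $\omega$ of all such restrictions, over
all $G$.

Call a square of the footprint \emph{dirty} if it is within $30L'$ of one of
the supports. A connected set with a cover by $\nu$ squares of side $L$ is
covered by a sequence of $2\nu$ such squares, each touching the next. Cutting
the sequence into runs of length $Q$, we see that the number of dirty
squares is
$$N_1\le C\sum_\gamma\bigl(1+\nu(X_\gamma)/Q\bigr).$$
For each dirty square we say whether it meets $G^{+14L'}$. If it does, it
lies in the halo and has at most $t^{CQ^2}$ pictures, by Lemma
\ref{corners}.

The $20L'$-neighbourhood of any other square of the footprint contains a
node of $G$ and no node of the supports. This node is blank, so the whole
square is blank. It has $L^2$ possible pictures, each of weight $2^{-Q^2}$.

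The sum of the weights $\omega$ is thus at most
$$e^{CQ^2N_1\lg t-Q^2N/2}\le e^{-Q^2N/2}\prod_\gamma e^{A/2+B\nu(X_\gamma)/2},$$
because $A=Q^2t^{0.1}$ and $B=Q^2t^{-0.5}$. By (\ref{small}), summing over
families of contours inside the footprint gives
$$\sum\ \prod_\gamma|w(\gamma)|e^{A/2+B\nu(X_\gamma)}
\le\exp\bigl(NL'^2e^{-A/2}\bigr)\le e^N .$$
So one footprint contributes at most $e^{N-Q^2N/2}$, and groups with
$\sigma>t$ have a further factor $e^{-Bt/2}$. A heavy group with
$\sigma\le t$ has $X=\Lambda$, so $N\ge Q^2$. Multiplying by $C^Ne^{\beta N}$
and summing over $N$ gives both bounds.
\end{proof}

\subsection{Summing out the light groups}
We use the following result. A finite set of \emph{polymers} has weights
$\kappa$ and a symmetric, reflexive relation of conflict. For a set $P$ of
polymers, $\Theta(P)$ is the sum of $\prod\kappa$ over its subsets with no
conflict between different members. A \emph{cluster} is a nonempty set of
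polymers connected by conflicts.

\begin{tw}[Koteck\'y--Preiss \cite{kp}]
Let $a,d\ge0$ be functions on polymers such that, for every $\lambda$,
$$\sum_{\lambda_1\text{ in conflict with }\lambda}
|\kappa(\lambda_1)|e^{a(\lambda_1)+d(\lambda_1)}\le a(\lambda).$$
Then $\Theta(P)\ne0$, and $\ln\Theta(P)=\sum\varphi(U)$ over the clusters
$U\subset P$, where
$\varphi(U)=\sum_{V\subset U}(-1)^{\#(U\setminus V)}\ln\Theta(V)$. Moreover
$$\sum_{U\text{ in conflict with }\lambda}|\varphi(U)|\,
e^{\sum_{\lambda_1\in U}d(\lambda_1)}\le a(\lambda).$$
\end{tw}

Our polymers are the $\lambda$, in conflict when their halos intersect. We
add single nodes as polymers of weight 0. Take
$$a(\lambda)=e^{-\beta}\,\#X_\lambda\le\nu'(X_\lambda),\qquad
d(\lambda)=(\beta-1)\nu'(X_\lambda).$$
The hypothesis holds by Lemma \ref{est}. It still holds when $\kappa$ is
scaled down to 0, so $\Theta>0$ and $\varphi$ is real. Let $X_U$ be the
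union of the halos in $U$. For every node $x$,
\begin{equation}\label{clusters}
\sum_{U:\,x\in X_U}|\varphi(U)|\,e^{(\beta-1)\nu'(X_U)}\le e^{-\beta}.
\end{equation}
A cluster is available if all its members are, and then they have one common
grid. Put $\tau=\lceil t^{0.2}\rceil$. Call $U$ \emph{short} if
$\nu'(X_U)\le\tau$, and \emph{long} otherwise. A short cluster has diameter
at most $\tau L'$.\\

\textbf{Short clusters give the constant.} For a grid of level $k+1$ and one
of its squares $\Sigma$, put
$$F=\sum_{U\text{ short, with this grid}}\varphi(U)\,
\frac{\#(X_U\cap\Sigma)}{\#X_U}.$$
By translation invariance, $F$ is the same for all grids and squares. By
(\ref{clusters}), $|F|\le L'^2e^{-\beta}\le2^{-t}$.

Given $(\RR,u')$, let $\psi(x)$ be the sum of $\varphi(U)/\#X_U$ over the
short available clusters with $x\in X_U$. Consider a cell of $u'$ farther
than $\tau L'$ from the halos of $\RR$. A short cluster meeting it is
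available exactly when it has the grid of this cell. So $\psi$ adds up to
$F$ over the cell. Let $E$ be the set of nodes outside all such cells. Then
\begin{equation}\label{corr}
\sum_{U\text{ short, available}}\varphi(U)=
\frac{Fn^2}{L'^2}+\sum_{x\in E}\Bigl(\psi(x)-\frac{F}{L'^2}\Bigr).
\end{equation}
Each term of the last sum is at most $2e^{-\beta}$ in absolute value. The
set $E$ lies within $(\tau+1)L'$ of the halos. Both $\psi(x)$ and whether
$x\in E$ are determined by $u'$ and the halos within $(\tau+1)L'$ of $x$.\\

\textbf{The rest gives the new contours.} For the long available clusters
expand
$$\prod_Ue^{\varphi(U)}=\prod_U\bigl(1+(e^{\varphi(U)}-1)\bigr)$$
as a sum over sets of chosen clusters. A \emph{piece} is either a record,
with its halo and the weight $\tilde w$, or a chosen long cluster, with the
set $X_U$ and the weight $e^{\varphi(U)}-1$. By Lemma \ref{est} and
(\ref{clusters}),
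\begin{equation}\label{pieces}
\sum_{\text{pieces containing }0}|\text{weight}|\;e^{\beta\nu'/2}
\le e^{-\beta\tau/3}.
\end{equation}

Link two pieces if their $4\tau L'$-neighbourhoods intersect, and call the
resulting classes \emph{bunches}. A bunch and $u'$ define a contour
$\gamma'$. Its support is the union of these neighbourhoods. Its core is the
union of the $3\tau L'$-neighbourhoods, and carries the restriction of $u'$.

All remaining conditions involve only one bunch and the picture on its core:
that halos of records are disjoint, that $u'$ fits the records, and that the
chosen clusters are available. The same is true of the part of the last sum
in (\ref{corr}) lying in this core. Give the bunch the product of the
weights of its pieces, times the exponential of this part.

Let $w'(\gamma')$ be the sum of these numbers over all bunches which satisfy
the conditions and give $\gamma'$. Put $w'(\gamma')=0$ if its picture has no
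extension to the support without further $*$, as such contours never occur.
Bunches in one term have disjoint supports, and any bunches with disjoint
supports can be put together. So (\ref{middle}) becomes the identity of
Theorem \ref{step}.

Every definition was translation invariant and used only objects inside the
halo or support concerned. This gives the translation invariance of $w'$ and
the last part of the theorem.

It remains to check (\ref{small}). Fix a footprint of $X_{\gamma'}$ with $N$
squares. The pieces of the bunch satisfy $\sum\nu'\ge cN/\tau^2$. Given the
pieces, Lemma \ref{corners} leaves at most $t^{CN}$ pictures on the core.
The exponential factor is at most $e^N$. There is at least one piece, so by
(\ref{pieces}) the footprint contributes at most
$$t^{CN}e^N\cdot e^{-\beta\tau/6}\,e^{-c\beta N/\tau^2}\cdot
\exp\bigl(NL'^2e^{-\beta\tau/6}\bigr).$$
Now
$$\beta\tau\ge ct^{16.2},\quad A'\le Ct^{16.12},\qquad
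\beta/\tau^2\ge ct^{15.6},\quad B'\le Ct^{15.52}.$$
Multiplying by $C^Ne^{B'N}$ and summing over $N$ gives at most $e^{-A'}$.
Theorem \ref{step} is proved.\hfill$\Box$

\subsection{Formula for the capacity}
Consider the model whose alphabet consists of a neutral symbol $*$, of $\mu$
copies of the blank tile of $\T_{t_0}$, and of $2\mu$ copies of each other
tile. Copies obey the constraints of their tiles.

\begin{tw}\label{formula}
Let $t_0$ be large and let $\mu$ be large depending on $t_0$. There are
numbers $f_k=O(2^{-t_k})$ such that the sums
$$H_K=\lg(2\mu)+\sum_{k<K}\frac{\pi_{t_k}+1+\lg\#W_{t_k}+f_k}{L_{k+1}^2}$$
satisfy, for every $K\ge1$,
\begin{equation}\label{torus}
\lg N^\circ(n_K)=n_K^2H_K+2\lg L_K-Q_{K-1}^2+O(2^{-t_K}).
\end{equation}
In particular the capacity of this model is $H=\lim H_K$.
\end{tw}
\begin{proof}
Since $L_0=1$, we have
$$N^\circ(n)=(2\mu)^{n^2}\sum_u(2\mu)^{-\#\{x:\,u(x)=*\}}\,\omega(u),$$
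where $u$ runs over the pictures of level 0. Link two nodes with $*$ if
their 1-neighbourhoods intersect. A class of $j$ such nodes gives a contour
of weight $(2\mu)^{-j}$, whose support and core are the 1-neighbourhood of
the class. It has $\nu_0\le9j$. The number of these contours containing 0 is
at most exponential in $j$, with a base depending only on $t_0$. So for
large $\mu$ we get small weights $w_0$, and
$N^\circ(n)=(2\mu)^{n^2}Z_0(w_0)$.

Apply Theorem \ref{step} $K$ times, and let $f_k=F\lg e$ at step $k$. By its
last part and induction on $k$, the number $f_k$ is the same for all $K>k$.
We get $N^\circ(n_K)=2^{n_K^2H_K}Z_K(w_K)$.

In $Z_K(w_K)$, the empty family counts tilings by $\T_{t_K}$ of a torus of
side $Q_{K-1}$, on each of the $L_K^2$ grids. Positions modulo
$Q_K>Q_{K-1}$ cannot close up on this torus, so only the blank tiling
exists. This term equals $L_K^22^{-Q_{K-1}^2}$. By Lemma \ref{corners} and
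(\ref{small}), the other terms have total absolute value at most
$$t_K^{CQ_{K-1}^2}\Bigl(\exp(n_K^2e^{-A_K})-1\Bigr)\le e^{-A_K/2}.$$
This proves (\ref{torus}). Dividing by $n_K^2$ and using Observation
\ref{blocks} gives the capacity.
\end{proof}

\section{Hardness of approaching the optimum}
\subsection{Reading a set from the capacity}
We do not know the numbers $f_k$. But for large $k$ they are negligible, and
the initial ones can be removed by counting on a small torus. Nor do we know
how many witnesses an element of $\LL$ has. We use two models so that these
numbers cancel.

\begin{tw}\label{main}
For every verifiable set $\LL$ there are two nearest neighbour models on
$\mathbb{Z}^2$, each with a neutral symbol, and a constant $C$ with the
following property. Given $m$ and their capacities $H^{(1)},H^{(2)}$ to
accuracy $2^{-Cm}$, a deterministic algorithm finds $\LL\cap[1,m]$ in time
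$2^{m^{O(1)}}$.
\end{tw}
\begin{proof}
Put $I=I(t)=\lfloor(\lg t)/C_0\rfloor$ and $r_i=2^{I+i}$. For $j=1,2$, a
string of $W^{(j)}_t$ has one field for each $1\le i\le I$, followed by
zeros. Field $i$ either is all zeros, or consists of a 1, a witness for $i$,
and $jr_i$ arbitrary bits. For a large constant $C_0$ these sets meet the
requirements of Section 3. Take the two models of Theorem \ref{formula},
with a common $t_0$.

If $i$ has $a_i$ witnesses, then
$\#W^{(j)}_t=\prod_{i\le I}(1+a_i2^{jr_i})$. Hence
$$\lg\#W^{(2)}_t-\lg\#W^{(1)}_t=J_t+O\bigl(2^{-2^I}\bigr),\qquad
J_t=2^I\sum_{i\in\LL,\ i\le I}2^i .$$

Let $m$ be large, and let $K$ be the first index with $2^{I(t_K)}\ge m^2$.
Then $t_K$ and $n_K$ are $m^{O(1)}$. Count $N^\circ(n_K)$ for both models by
brute force, in time $2^{m^{O(1)}}$. By (\ref{torus}) this gives $H_K^{(1)}$
and $H_K^{(2)}$ with error $O(2^{-m^2})$. By Theorem \ref{formula},
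$$\bigl(H^{(2)}-H^{(2)}_K\bigr)-\bigl(H^{(1)}-H^{(1)}_K\bigr)
=\sum_{k\ge K}\frac{d_k}{L_{k+1}^2}+O(2^{-m^2}),$$
where $d_k=J_{t_k}+\pi^{(2)}_{t_k}-\pi^{(1)}_{t_k}$ are integers with
$|d_k|\le Q_k$.

Let $K_1\ge K$ be the first index with $I(t_{K_1})\ge m$. Then
$L_{K_1+1}=2^{O(m)}$. So for a large constant $C$ we know the series with
error below $L_{K_1+1}^{-2}/4$. Also
$$L_{k+1}^2\sum_{l>k}\frac{|d_l|}{L_{l+1}^2}\le\sum_{l>k}\frac1{Q_l}<\frac14 .$$
Therefore we find $d_K,\dots,d_{K_1}$ in turn: subtract the known terms,
multiply by $L_{k+1}^2$ and round. The numbers $\pi^{(j)}_t$ are counted
from the construction in time $t^{O(1)}=2^{O(m)}$. This gives $J_{t_{K_1}}$,
whose binary digits list $\LL\cap[1,m]$.
\end{proof}

\subsection{Consequences for counting and encoding}
\begin{wn}\label{cor}
\begin{enumerate}
\item Under \emph{(W)} there is a model with a neutral symbol whose capacity
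cannot be found to accuracy $\epsilon$ in time $2^{(\lg1/\epsilon)^{O(1)}}$.
If \emph{(W)} holds for randomized algorithms, the model can be chosen to
have no coding scheme with loss $O(n^{-\delta})$, for any $\delta>0$.
\item Under \emph{(S)} there are $0<c_1\le1$ and a model with a neutral
symbol whose capacity cannot be found to accuracy $\epsilon$ in time
$O(2^{\epsilon^{-c_1}})$. If \emph{(S)} holds for randomized algorithms, the
model can be chosen to have no coding scheme with loss
$O((\lg n)^{-2/c_1})$.
\end{enumerate}
The bounds for the capacity concern the same kind of algorithms,
deterministic or randomized, as the hypothesis.
\end{wn}
\begin{proof}
Apply Theorem \ref{main} to the set given by the hypothesis. In the second
case take $c_1=\min(1,c/(2C))$. If both capacities could be found in the
stated time, then $\epsilon=2^{-Cm}$ would decide this set too quickly. So
one of the two models has a hard capacity.

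Suppose that this model has a coding scheme with loss at most $\ell(n)$. Try
all message lengths $k=O(n^2)$ and all advice strings. For each choice draw
$n$ random messages. Check that they are encoded within the time bound into
allowed valuations, and decoded correctly. Output the largest $k$ which
passes.

The true choice always passes. If $N(n)<2^{k-1}$, at most half of the
messages can succeed, so this choice passes with probability at most
$2^{-n}$. There are $n^{O(1)}$ choices. By Observation \ref{blocks}, with
high probability
$$Hn^2-\ell(n)n^2\le k\le H(n+1)^2+1 .$$
So we find $H$ to accuracy $\ell(n)+O(1/n)$ in randomized time $n^{O(1)}$.
For the two losses in the statement, accuracy $\epsilon$ takes time
$\epsilon^{-O(1)}$ and $2^{O(\epsilon^{-c_1/2})}$ respectively. This is a
contradiction.
\end{proof}

\begin{center}\textbf{Remarks}\end{center}
\begin{enumerate}
\item If P $=$ NP, approximate counting \cite{sto} gives $\lg N(n)$ within 1
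in time $n^{O(1)}$, and so $H$ in time polynomial in $1/\epsilon$. An
unconditional Corollary \ref{cor} would therefore separate P from NP. Our
hypotheses are stronger than P $\ne$ NP. As in \cite{wc}, they appear
because a fixed model leaves no input except the accuracy.
\item Theorem \ref{main} also holds for the free energy of nearest neighbour
models with strictly positive rational weights. Use the alphabet $\T_{t_0}$,
with weight $1/2$ for a blank and weight $1/\mu$ for each forbidden pair.
Replace both ends of every forbidden pair by $*$, and sum over the hidden
tiles. A contour with $j$ stars gets weight at most
$(\#\T_{t_0})^j\mu^{-j/2}$, so the weights are small for large $\mu$. The
rest of the proof is the same, without the term $\lg(2\mu)$.
\item Stacking independent planes does not change the capacity, so Theorem
\ref{main} holds on $\mathbb{Z}^d$ for every $d\ge2$.
\item The proof does not say which of the two models is hard. The alphabets
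are enormous, and $c_1$ is far from the exponent 1 of the upper bound. We
leave the true exponent open.
\end{enumerate}

\section{Conclusions}
\begin{itemize}
\item A neutral symbol guarantees that the capacity can be approached.
Unless 2-NEXPTIME $=$ 2-EXPTIME, it does not guarantee that the capacity can
be approximated in quasi-polynomial time.
\item Under (S), cutting into squares is optimal in the worst case up to the
power of $\epsilon$. Under randomized (S), its loss $O(1/\lg n)$ is optimal
in the worst case up to the power of the logarithm.
\item Under these hypotheses, efficient statistical algorithms need an
additional property of the model, such as decay of correlations.
\item Repetition together with secret sharing lets a tiling compute at all
scales while defects are counted along with it. The capacity is then a
series, whose terms count the solutions of prescribed problems up to rapidly
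vanishing corrections.
\end{itemize}

\end{document}
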